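# Computing every Bradley-Terry score in almost linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the cost of fitting the Bradley-Terry model when accuracy is demanded of each individual score and not just of the likelihood. The two requirements are very different, since a player can be misplaced by a quarter of the field at an exponentially small cost in log-likelihood. We give a deterministic algorithm that, for every strongly connected data set with $m$ compared pairs and polynomially bounded win counts, finds all maximum-likelihood scores to within any fixed inverse power of $m$ in $m^{1+o(1)}$ real arithmetic operations. No further assumption is made about the network or the spread of the scores. Under similar polynomial bounds on the input, the method also gives entrywise-accurate matrix balancings, matrix scalings with integer margins, and max-balancings of directed graphs. It relies on a dynamic data structure for minimum-ratio cycles and is a theoretical result, not a practical method.

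## 1 Introduction

Rankings of chess players, sports teams, animals, and consumer products are routinely inferred from contests between two competitors at a time. In the model of Zermelo (1929) and Bradley and Terry (1952), each of $N$ players has a score $s_i$ and a strength $\pi_i=e^{s_i}$, and $i$ beats $j$ with probability $\pi_i/(\pi_i+\pi_j)$. If $i$ has beaten $j$ a total of $w_{ij}$ times, the maximum-likelihood strengths satisfy

$$\sum_j (w_{ij}+w_{ji})\frac{\pi_i}{\pi_i+\pi_j}=\sum_j w_{ij}. \tag{1}$$

When the network of wins is strongly connected there is a unique solution with $\sum_i s_i=0$ (Zermelo, 1929; Ford, 1957).

Newman (2022) found an iteration for these equations that in practice is much faster than Zermelo's. He measured speed by the time taken for *every* player's probability of beating the average player to settle, noting that this is a stricter test than convergence of the log-likelihood. Here we ask how quickly that test can be passed on arbitrary data.

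A simple example shows how much stricter it is. Take players $0,\dots,L$, each of whom beats the next twice and loses to them once, and add one player who loses to player 0 and beats player $L$. By Eq. (1), consecutive scores on the ladder differ by slightly more than $\log 2$ and the extra player sits at its midpoint. Now raise that player's score by $\frac14L\log2$. They overtake about $L/4$ others, and their chance of beating the average player goes from $\frac12$ to nearly 1. Yet both of their games still have score margins of at least $\frac14L\log 2$, so the log-likelihood falls by at most $2\cdot2^{-L/4}$. To locate the scores by way of the likelihood one may therefore have to halve its error of order $N$ times. Our main result is that this factor of $N$ can be avoided.

**Theorem 1.** *Fix $B\ge1$. Suppose that $m$ pairs of players have met, that the $w_{ij}$ are integers at most $m^B$, and that the network of wins is strongly connected. Then a deterministic algorithm finds every maximum-likelihood score to within $m^{-B}$ in $m^{1+o(1)}$ operations.*

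An operation is a comparison, arithmetic operation, exponential, or logarithm on real numbers, and we do not analyze rounding. The exponent 1 is optimal, since the data must be read. Any two players whose scores differ by more than $2m^{-B}$ are put in their maximum-likelihood order.

Earlier guarantees are of two kinds. The first depend on the conditioning of the data. They include the rates of Vojnovic et al. (2019) for the MM algorithm of Hunter (2004), and the local analysis of Newman's iteration by Han et al. (2026). The second kind come from the equivalence of Eq. (1) with matrix scaling (Qu et al., 2023). Fast scaling algorithms were given by Cohen et al. (2017) and Allen-Zhu et al. (2017), and Chen et al. (2022) reached time $m^{1+o(1)}$. That last result controls the objective to within $\exp(-\log^{C}m)$ for any constant $C$, which in the example above does not locate the extra player. For the scores themselves we know of no earlier worst-case bound better than order $mN$.

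We borrow several ideas. Descent along minimum-ratio cycles is due to Chen et al. (2022), and we use the data structure of Chen et al. (2024) as a black box. Charging a changing problem to a single barrier potential follows van den Brand et al. (2023a). Contraction of heavily used arcs is familiar from Orlin (1993). Our prediction step combines the method of Frank and Wolfe (1956) with a staged refinement in the spirit of Sherman (2017). The new ingredient is a way of doubling the precision whose cost depends only on the part of the network that matters at the current scale, together with a proof that these costs sum to $m^{1+o(1)}$.

Section 2 restates the problem in terms of flows and Section 3 describes the basic descent method. Section 4 gives the algorithm, Section 5 its prediction step, and Section 6 the bound on its running time. Section 7 treats priors and other applications, and Section 8 concludes. Two appendices contain technical details.

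## 2 The Bradley-Terry model as a flow problem

Throughout, $C$ and $c$ denote positive absolute constants, respectively large and small, that may change from line to line. We write "poly" for $m^{O(1)}$, with exponent depending on $B$, and take $m$ to be large.

### 2.1 Flows and potentials

Consider a connected directed graph with $n$ nodes, $m$ arcs, and arc costs $c_e$. A flow is a vector indexed by the arcs. A circulation is a flow, of either sign, with zero net inflow at every node. We seek node potentials $x^*$ for which the flow

$$f^*_e=\exp(x^*_v-x^*_u-c_e),\qquad e=(u,v), \tag{2}$$

has prescribed net inflows.

**Theorem 2.** *Fix $B\ge1$. Suppose we are given costs $0\le c_e\le m^B$ and an integer flow $0\le w_e\le m^B$, and that some flow of the form (2) has the same net inflows as $w$. Then a deterministic algorithm finds every $x^*_v$, up to a common additive constant, to within $m^{-B}$ in $m^{1+o(1)}$ operations.*

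To deduce Theorem 1, create a node for each player and a node for each pair $\{i,j\}$ that has met. Give the pair node arcs of cost zero to $i$ and $j$, carrying $w_{ij}$ and $w_{ji}$. Conservation at the pair node forces its flow to $i$ to be $(w_{ij}+w_{ji})e^{x_i^*}/(e^{x_i^*}+e^{x_j^*})$, and conservation at $i$ is then Eq. (1). It remains to prove Theorem 2.

We use the non-negative functions

$$D(a,b)=a\log\frac ab-a+b,\qquad \beta(z)=z-\log(1+z),$$

and the elementary bounds $a\le e^2b+D(a,b)$, $(a-b)^2\le2\max(a,b)D(a,b)$, and

$$|z|\le C[1+\beta(z)],\qquad |a-b|\le C\sqrt b\,[1+D(a,b)]\quad\text{for } b\ge\tfrac12. \tag{3}$$

Let $\mathcal C(f)=\sum_e(c_ef_e+f_e\log f_e-f_e)$. A solution (2) exists exactly when some strictly positive flow has the prescribed inflows, and it is then the minimizer of $\mathcal C$ among non-negative flows with those inflows. Any such flow satisfies $\mathcal C(f)-\mathcal C(f^*)=\sum_eD(f_e,f_e^*)$. In Theorem 2 each term of $\mathcal C$ is at least $-1$, so comparison with $w$ gives $f^*_e\le$ poly.

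The range of $x^*$ is also polynomial. Consider the cut at a gap between consecutive sorted potentials. If an arc crosses it upward, the bound on $f^*$ limits the gap to $m^B+O(\log m)$. Otherwise the total downward flow is a positive integer, so some arc carries at least $1/m$ and the gap is at most $\log m$. Hence $|\log f^*_e|\le$ poly, although $f_e^*$ itself may be exponentially small.

### 2.2 Stability and contraction

Suppose each cost is changed by at most $\delta$, and let $y$ be the resulting change in the potentials. If the sorted values of $y$ had a gap larger than $\delta$, the flow would increase on every arc crossing the gap upward and decrease on every arc crossing it downward. This is impossible, since the inflows are fixed. Thus potential differences and the values $\log f^*_e$ change by at most $n\delta$.

Now suppose we know $\log f^*_e$ to within $\delta$ on some set of arcs. A spanning forest of this set gives the relative potentials inside each of its components to within $n\delta$. To *contract* the set, we merge each component into one node, absorb these relative potentials into the costs, and discard the arcs inside components. With exact relative potentials, the remaining $f_e^*$ would solve the merged problem. So by stability, contraction changes the potentials and the logarithms of the remaining flows by $O(n^2\delta)$.

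## 3 Descent along cycles

### 3.1 The cycle oracle

We use the following result.

**Cycle oracle (Chen et al., 2024).** *There is a factor $2\le\alpha\le m^{o(1)}$ and a deterministic data structure with these properties. It stores a threshold $\rho\ge1/\mathrm{poly}$ and a graph with $k\le m$ arcs, each having a slope $\gamma_e$ and a length $\ell_e>0$, where $|\gamma_e|,\ell_e,1/\ell_e\le\mathrm{poly}$. Initialization costs $km^{o(1)}$, and each insertion, deletion, or query costs $m^{o(1)}$, amortized. A query has one of two outcomes:*

- *It certifies that $|\gamma\cdot\Delta|\le\alpha\rho\sum_e\ell_e|\Delta_e|$ for every circulation $\Delta$.*
- *It returns a closed walk, using arcs in either direction, whose signed total slope is at most $-\rho$ times its total length.*

*The walk is given as $m^{o(1)}$ arcs and paths in explicitly maintained forests. The edges of the forests are copies of arcs, with $m^{o(1)}$ copies of each.*

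The original statement allows quasipolynomial data, so small graphs are covered by padding them to size $\exp\sqrt{\log m}$.

Let $F=\sum_eF_e$ be a sum of convex functions of the individual flows. Suppose there are flow-dependent lengths $\ell_e$ such that $F_e''\le C\ell_e^2$ and $1/\ell_e$ is $C$-Lipschitz and vanishes at the boundary of the domain. Write $\|\Delta\|=\sum_e\ell_e|\Delta_e|$.

For a tolerance $\xi\le c\rho^2$, we keep the stored lengths within a factor of two of the true ones, and the stored slopes within $C\xi\ell_e$ of $F_e'$. Appendix A explains how. A *cycle step* pushes just enough flow around the returned walk for the stored slopes to predict a decrease of $\rho\xi$. The step has stored length at most $\xi$, so the slope error and the Taylor remainder are both $O(\xi^2)$. Hence $F$ falls by at least $\frac34\rho\xi$. When the oracle returns a certificate instead, we have

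$$|\nabla F\cdot\Delta|\le3\alpha\rho\|\Delta\|\quad\text{for every circulation }\Delta. \tag{4}$$

Our parameters are

$$Z=m^{B+11},\qquad U=1000Z,\qquad A=e^{\sqrt{\log m\log\alpha}},\qquad J=\lceil\log U/\log A\rceil,$$

$$\epsilon=\frac c\alpha,\qquad \rho_0=\frac1A,\qquad \rho_j=\frac{c\epsilon}{\alpha}\rho_{j-1},\qquad \kappa=c\epsilon\rho_J,\qquad \xi=c\Bigl(\frac\kappa\alpha\Bigr)^2 .$$

Since $\alpha^J=\exp O(\sqrt{\log m\log\alpha})$, every quantity in the second line, with $j\le J$, is $m^{-o(1)}$.

### 3.2 Centered flows

The algorithm examines the unknown flow at increasing magnifications $e^\lambda$. Put $q=e^\lambda f^*$. For a positive flow $g$ with the same inflows as $q$, define

$$\Phi_\lambda(g)=\sum_e\Bigl[D(g_e,q_e)+\log\frac U{g_e}\Bigr],\qquad \ell(g_e)=\max\bigl(g_e^{-1/2},g_e^{-1}\bigr). \tag{5}$$

Although $q$ is unknown, the derivative $\log(g_e/q_e)-1/g_e$ differs from the computable slope $c_e-\lambda+\log g_e-1/g_e$ only by a potential difference, which cancels around every cycle.

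To *center* $g$, we take cycle steps with threshold $\kappa/(3\alpha)$ until none is returned. We call $g$ centered if $|\nabla\Phi_\lambda\cdot\Delta|\le\kappa\|\Delta\|$ for all circulations. If centering lowers $\Phi_\lambda$ by $W$, it takes $m^{o(1)}W$ steps, of total length at most $C\alpha W/\kappa$. Appendix B gives a safeguard that keeps all flows between $1/\mathrm{poly}$ and poly and preserves these statements.

The central quantity in our analysis is

$$K=\sum_eK_e,\qquad K_e=\frac{q_e}{g_e}+D(q_e,g_e)\ge c\min(g_e,1). \tag{6}$$

The lower bound follows by treating $q_e\ge g_e/2$ and $q_e<g_e/2$ separately.

On a graph with $k$ arcs, the circulation $q-g$ satisfies $\nabla\Phi_\lambda\cdot(q-g)=k-K-\sum_eD(g_e,q_e)$. Its length is at most $C(k+K)$ by (3). So every centered flow obeys

$$K+\sum_eD(g_e,q_e)\le2k. \tag{7}$$

### 3.3 Computing the large flows

These facts recover the known result that flows can be found to small *absolute* error (Chen et al., 2022). Suppose that on a graph with $k\le m$ arcs and polynomially bounded costs we have a flow $f^0$ with the prescribed inflows, entries in $[1/\mathrm{poly},\mathrm{poly}]$, and $\sum_eD(f_e^0,f_e^*)\le$ poly.

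Start from $g=e^\lambda f^0$, where $e^\lambda=1/\mathrm{poly}$ is small enough that $\sum_eD(g_e,q_e)\le1$. Repeatedly center $g$ and then double both $g$ and $e^\lambda$. By (7), each doubling raises $\Phi_\lambda$ by at most $2k$. After $O(\log m)$ doublings, (7) shows that $e^{-\lambda}g$ is within any chosen inverse polynomial of $f^*$. Since $|\Phi_\lambda|=O(k\log m)$ throughout, the cost is $km^{o(1)}$. We call this the *static solver*.

## 4 The algorithm

A strongly connected graph with $k$ arcs has a circulation with entries in $[1,2k+1]$, computable in linear time. For each arc, send one unit from a root along an out-tree, through the arc, and back along an in-tree.

Apply this construction to the residual graph of $w$, which consists of all arcs together with the reverses of those having $w_e>0$. That graph is strongly connected, because $f^*-w$ is a circulation that is positive wherever $w_e=0$. Adding a small multiple of the result to $w$ gives a starting flow for the static solver.

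We run the static solver and contract all arcs with computed flow at least $1/(2m)$. The logarithms of these flows are known to within $1/Z$. Each remaining arc carries less than $1/m$, so the net inflow at each merged node is an integer of magnitude less than 1, and hence zero. **From now on, therefore, $f^*$ is a positive circulation**, and the graph is strongly connected.

Set $\lambda=0$. Take a positive circulation as above, scale it down by a polynomial factor so that $\Phi_0=O(m\log m)$, and center it. Then repeat the following round until one node remains.

1. **Predict.** Find a circulation $h$ as in Section 5. Replace $g$ by $g+h$ and $\lambda$ by $\lambda'=\lambda+\log2$.
2. **Contract.** Let $H$ be the set of arcs with $g_e+h_e\ge1$. Run the static solver on $H$ to absolute error 1, with costs $c_e-\lambda'$ and the inflows of $(g+h)|_H$. Contract the arcs whose computed flow is at least $Z$.
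3. **Correct.** Center the flow on the remaining arcs.

The output potentials are read off by undoing the contractions. At every point, $f^*$ and $q$ refer to the current contracted problem.

The obvious prediction $h=g$ changes every arc by a factor of two, which would cost $m$ per round for polynomially many rounds. The prediction $h=0$ fails on arcs with large flows, which really must double. The next section interpolates between the two.

## 5 The prediction step

For $\eta>-1$ and $g+h>0$, direct expansion of (5) gives the identity

$$\Phi_{\lambda+\log(1+\eta)}(g+h)-\Phi_\lambda(g)=-\eta K+\nabla\Phi_\lambda(g)\cdot(h-\eta q)+\sum_eR_e, \tag{8}$$

where

$$R_e=\beta(h_e/g_e)+D\bigl(g_e+h_e,(1+\eta)g_e\bigr)\ge0 .$$

For $\eta=1$ or $\eta=-\frac12$, the bounds (3) also give

$$\ell(g_e)|h_e-\eta q_e|\le C(1+R_e+K_e). \tag{9}$$

To see this, bound $|h_e|/g_e$ and $q_e/g_e$ separately when $g_e\le1$, and bound $|h_e-\eta g_e|$ and $|q_e-g_e|$ when $g_e>1$.

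Take $\eta=1$. The ideal choice $h=q$ has $\sum_eR_e\le K$, because $\beta(z)\le z$ for $z\ge0$ and $D(g_e+q_e,2g_e)\le D(q_e,g_e)$. We now show that we can do almost as well without knowing $q$ or $K$. Write $\|h\|_0=\sum_e|h_e|/g_e$.

**Lemma 3.** *If all $g_e\le U$, then in amortized time $m^{o(1)}(K+1)$ we can find an implicitly stored circulation $h>-g/2$ with*

$$\sum_eR_e\le(1+\epsilon)K,\qquad \|h\|_0\le16K/\rho_J .$$

The proof occupies Sections 5.1 to 5.3.

### 5.1 A softened objective

Let $\psi(z)=\beta(z)$ for $z\ge0$ and $\psi(z)=z^2/(1+2z)$ for $-\frac12<z<0$. On the negative side $\psi''=2(1+2z)^{-3}\ge\beta''$, so $\psi$ is convex and $\psi\ge\beta$. For $0<\omega\le1$, and with $z_e=h_e/g_e$, put

$$E(h)=\sum_e\bigl[\psi(z_e)+\omega D(g_e+h_e,2g_e)\bigr],\qquad \ell_e=\frac{\min(1,1+2z_e)^{-3/2}}{g_e}+\sqrt{\frac\omega{g_e}}. \tag{10}$$

These lengths meet the conditions of Section 3.1, and $E(q)\le K$ for every $\omega$. In Sections 5.1 and 5.2, $\|\cdot\|$ uses these lengths at the current $h$.

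Let $X(u)=E(u)-E(h)-\nabla E(h)\cdot(u-h)\ge0$. For any $u,v$ in the domain we claim that

$$\|u-v\|\le C\bigl[K+E(h)+\|u\|_0+\|v\|_0+E(u)+E(v)+X(u)+X(v)\bigr]. \tag{11}$$

Consider the two terms of $\ell_e$ in turn.

- The first is at most $3/g_e$ when $z_e\ge-\frac14$. When $z_e<-\frac14$, call it $a$. The curvature of $E_e$ is then at least $ca^2$ within distance $c/a$ of $h_e$, so convexity gives $a|u_e-h_e|\le C[1+X_e(u)]$, and likewise for $v$. The constant is absorbed because $E_e(h)\ge\frac18$.
- The second is at most $1/g_e$ when $\omega g_e<1$. When $\omega g_e\ge1$, we use $D(g_e+u_e,2g_e)\ge c\min\{(u_e-g_e)^2/g_e,\,|u_e-g_e|\}$ to get $\sqrt{\omega/g_e}\,|u_e-g_e|\le C[1+E_e(u)]$, and likewise for $v$. By (6) there are at most $CK$ such arcs.

Summing over arcs proves (11).

### 5.2 One stage

A stage has fixed values of $\omega$ and $\rho$ and a starting circulation $h^0$. It keeps a counter $\nu$, initially zero, and alternates two kinds of move.

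- It takes cycle steps on $E$ until none is returned, adding $\xi$ to $\nu$ for each.
- It takes one *shrinking step*, $h\leftarrow h+s(h^0-h)$ and $\nu\leftarrow(1-s)\nu$. Here $s$ is within a constant factor of $\xi/(1+\max_e\ell_e|h_e-h_e^0|)$.

The stage ends when the values of $s$ sum to at least $T=2\log(1/\rho)$. Shrinking gradually removes the detours made by the approximate oracle, and at all times $\|h-h^0\|_0\le2\nu$.

Define

$$\Psi=E(h)+\tfrac12\rho\nu,\qquad S=K+E(h^0)+\|h^0\|_0 .$$

Each cycle step lowers $\Psi$ by at least $\frac14\rho\xi$.

Just before a shrinking step, we may apply (4) to the circulation $q-h^0$. With (11) this gives

$$E(q)-E(h^0)+X(h^0)-X(q)=\nabla E(h)\cdot(q-h^0)\ge-C\alpha\rho\bigl[S+E(h)+X(h^0)+X(q)\bigr].$$

Since $C\alpha\rho\le\frac12$, the terms in $X(q)$ can be dropped. Using $E(q)\le K$ and $E(h^0)\le S$, we obtain

$$(1-\rho)X(h^0)\ge E(h^0)-K-C\alpha\rho\,[S+E(h)].$$

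The derivative in the shrinking direction therefore satisfies

$$\nabla E(h)\cdot(h^0-h)=E(h^0)-E(h)-X(h^0)\le K-E(h)-\rho X(h^0)+C\alpha\rho\,[S+E(h)].$$

By the choice of $s$, the Taylor remainder of the step is at most $Cs\xi\|h^0-h\|$. By (11),

$$\|h^0-h\|\le C\bigl[S+E(h)+\nu+X(h^0)\bigr]. \tag{12}$$

As $\xi\le c\rho^2$, a shrinking step changes $\Psi$ by at most

$$s\bigl[K+C\alpha\rho S-(1-C\alpha\rho)\Psi-\tfrac12\rho X(h^0)\bigr]. \tag{13}$$

Initially $\Psi\le S$, so iterating (13) shows that the stage ends with

$$\Psi\le K+C\alpha\rho S. \tag{14}$$

To count steps, sum the changes in $\Psi$ and use $\Psi\ge0$. There are at most $CTS/(\rho\xi)$ cycle steps, and $\sum s[\Psi+\rho X(h^0)]\le CTS$, where the sum is over shrinking steps. By (12) the shrinking steps have total length at most $CTS/\rho$, so there are at most $CT(1+S/\rho)/\xi$ of them. The stage thus costs $m^{o(1)}(S+1)$. Also $\Psi\le CS$ throughout, which keeps the slopes and lengths polynomially bounded.

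### 5.3 Combining the stages

Start from $h=0$ and run $J$ stages, each beginning where the last ended. Stage $j$ uses $\rho=\rho_j$ and $\omega=\min(1,A^j/U)$. We show by induction that it ends with $E\le(1+\epsilon)K$ and $\|h\|_0\le16K/\rho_j$.

At the start of stage $j$ we have $E(h^0)\le CAK$. For $j=1$ this follows from (6) and $g_e\le U$. For later stages it holds because $\omega$ has grown by a factor of at most $A$. Hence $S\le CK/\rho_{j-1}$.

By the choice of $\rho_j$, Eq. (14) now gives $\Psi\le(1+\epsilon)K$. Then $\nu\le4K/\rho_j$, so $\|h\|_0$ has grown by at most $8K/\rho_j$. This completes the induction. In the last stage $\omega=1$, so $\sum_eR_e\le E(h)$, and Lemma 3 is proved.

### 5.4 Effect on the potential

Return now to the lengths $\ell(g_e)$ of Eq. (5). We use $\|h\|_0+\|q\|_0$ on arcs with $g_e\le1$, and (9) on the at most $CK$ others, to get

$$\|h-q\|\le CK/\rho_J. \tag{15}$$

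Since $g$ is centered and $\kappa=c\epsilon\rho_J$, the identity (8) gives

$$\Phi_{\lambda'}(g+h)\le\Phi_\lambda(g)+2\epsilon K. \tag{16}$$

## 6 Convergence

### 6.1 Accuracy

We maintain the invariant that all $q_e\le2Z$ at the start of a round. Then (7) and Lemma 3 give $g_e\le16Z$ and $g_e+h_e\le U$. Every term of $\Phi_\lambda$ and $\Phi_{\lambda'}$ is non-negative for any positive flow, since $D(a,b)\ge a$ when $a\ge e^2b$. By (7), (16), and Appendix B, both $\Phi_\lambda(g)$ and $\Phi_{\lambda'}(g+h)$ are $O(m\log m)$.

Let $\hat f$ be the exact solution of the problem on $H$ in step 2. The static solver applies, because

$$\sum_{e\in H}D(g_e+h_e,\hat f_e)=\sum_{e\in H}\bigl[D(g_e+h_e,2q_e)-D(\hat f_e,2q_e)\bigr]\le\mathrm{poly}.$$

Every arc of $H$ has either $g_e\ge\frac12$ or $R_e\ge\beta(1)$. Hence $|H|\le CK$ and the solver costs $m^{o(1)}K$.

Both $\hat f$ and $2q|_H$ have the form (2) with the same costs. Their difference therefore runs from lower to higher values of the difference of their potentials. It is acyclic, so on each arc it is at most its total supply. Outside $H$ we have $g_e<2$, and so (7) gives

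$$|\hat f_e-2q_e|\le\sum_{e'\notin H}(g_{e'}+h_{e'}+2q_{e'})\le9m .$$

Thus the contracted arcs have their logarithms known to within $O(m/Z)$, and every surviving arc has $2q_e\le Z+10m$.

By Section 2.2, contraction replaces $q_e$ by a value $\tilde q_e$ with $|\log(\tilde q_e/q_e)|\le\delta=Cm^3/Z$. This preserves the invariant. There are fewer than $n$ contractions, so the final potentials have error $O(m^4/Z)\le m^{-B}$. The invariant also forces the algorithm to stop by the time $\lambda$ reaches a polynomial bound, since $|\log f^*_e|\le$ poly.

We will need the effect of contraction on the potential. For $|t|\le1$,

$$D(a,be^t)-D(a,b)\le|t|\,|a-b|+bt^2 .$$

Discarding arcs only removes non-negative terms. So contraction raises each of $\Phi_\lambda(g)$ and $\Phi_{\lambda'}(g+h)$ by at most

$$Cm\bigl(\delta\sqrt{Um\log m}+U\delta^2\bigr)\le1 .$$

Similarly, (7) gives $\sum_e\ell(g_e)|\tilde q_e-q_e|\le C\delta m\sqrt U\le1$.

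### 6.2 The total cost of the rounds

Let $\Phi$ and $K$ be the values at the start of a round. Let $g'$, $\Phi'$, and $K'$ be the flow and the values at its end. Put $\chi=1$ if the round includes a contraction and $\chi=0$ otherwise. By (16), the decrease $W$ achieved in the correction step satisfies

$$0\le W\le\Phi-\Phi'+2\epsilon K+\chi. \tag{17}$$

We do not try to bound $K$ by the progress made in its own round. Instead we bound $K'$, by applying the identity (8) backward in time.

Work in the contracted graph, with base point $g'$, increment $g-g'$, and $\eta=-\frac12$. The vector multiplying the gradient in (8) is then the circulation $v=g+\tilde q-g'$. Put $y_e=\ell(g'_e)|v_e|$. Since $g'$ is centered,

$$\Phi+\chi-\Phi'\ge\tfrac12K'+\sum_eR'_e-\kappa\sum_ey_e .$$

By (9), $y_e\le C[\min(1,y_e)+R'_e+K'_e]$. The last two terms are absorbed because $\kappa$ is small, leaving

$$\tfrac14K'\le\Phi-\Phi'+\chi+C\kappa\sum_e\min(1,y_e). \tag{18}$$

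Measure distance between positive numbers by $d(a,b)=|\int_a^b\ell(t)\,dt|$. Because $1/\ell$ is Lipschitz,

$$\min(1,y_e)\le C\,d(g_e+\tilde q_e,\,g'_e)\le C\,d(g_e+\tilde q_e,\,g_e+h_e)+C\,d(g_e+h_e,\,g'_e).$$

Both arguments of the first distance on the right exceed $g_e/2$, so it is at most $2\ell(g_e)|h_e-\tilde q_e|$. By (15) these distances sum to at most $C(K/\rho_J+\chi)$. The second distances sum to at most a constant times the length of the correction, which is $C\alpha W/\kappa$.

Substituting these bounds and (17) into (18), we find

$$K'\le C\alpha\,(\Phi-\Phi'+2\chi+3\epsilon K). \tag{19}$$

The constant here does not depend on $\epsilon$, so we can choose $\epsilon=c/\alpha$ to make the coefficient of $K$ at most $\frac12$. Now sum over rounds. The differences $\Phi-\Phi'$ telescope, the $\chi$ sum to less than $n$, and the first value of $K$ is at most $2m$. Hence

$$\sum_{\text{rounds}}K=O(\alpha m\log m). \tag{20}$$

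By (17), the same bound holds for $\sum W$.

A round takes $m^{o(1)}(K+W+1)$ steps. Appendix A shows that the oracle's data can be kept current within this budget plus $m^{1+o(1)}$, and that the term 1 can be paid for by skipping idle rounds. The total cost is therefore $m^{1+o(1)}$, which proves Theorems 2 and 1.

## 7 Priors and other applications

**Priors, ties, and choices.** Maximum a posteriori estimation with the logistic prior used by Newman (2022) amounts to giving every player one win and one loss against an extra player of score zero. Theorem 1 therefore computes this estimate in $(m+N)^{1+o(1)}$ operations for any polynomially bounded counts, whether or not the network is strongly connected. Ties counted as half wins are handled by doubling all counts. For Luce's choice model we replace each pair node by a node with an arc to every alternative offered. When the maximum-likelihood estimate exists and is unique up to normalization, the cost is then almost linear in the total size of the choice sets.

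**Matrix balancing and scaling.** Let a non-negative matrix have $m$ nonzero entries $a_e$ with $|\log a_e|\le m^B$, and set $c_e=m^B-\log a_e$. If the matrix is irreducible, Theorem 2 with $w=0$ finds the diagonal similarity that equalizes corresponding row and column sums. For scaling to integer margins at most $m^B$, we use the bipartite graph of the matrix, assumed connected, and find $w$ by a maximum flow computation (van den Brand et al., 2023b). Provided an exact scaling exists, the theorem applies again. In both cases we obtain the logarithm of *every* nonzero entry of the rescaled matrix, however small the entry, to within $m^{-B}$ in $m^{1+o(1)}$ operations.

**Max-balancing.** A strongly connected graph with arc weights $b_e$ has potentials $p$, unique up to a constant, such that the largest adjusted weight $b_e+p_v-p_u$ leaving any proper nonempty set of nodes equals the largest entering it (Schneider and Schneider, 1991). The algorithm of Young et al. (1991) finds them exactly in time $O(mn+n^2\log n)$.

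Suppose $|b_e|\le m^B$, and balance the matrix with entries $e^{\tau b_e}$. With potentials $x^*/\tau$, the two maxima across any cut differ by at most $(\log m)/\tau$. The cut argument of Section 2.2 then shows that $x^*/\tau-p$ has range at most $(n\log m)/\tau$. Taking $\tau$ polynomially large, we obtain $p$ to within $m^{-B}$ in $m^{1+o(1)}$ operations.

## 8 Conclusions

We have shown that the Bradley-Terry scores of any strongly connected data set with polynomially bounded counts can all be computed to inverse polynomial accuracy in almost linear time. This holds even when the likelihood is exponentially flat in some directions. The algorithm passes through polynomially many scales, but Eq. (20) shows that the work at all of them together is almost linear.

The subpolynomial factors inherited from the cycle oracle are very large, and the method is not a practical competitor to Newman's iteration. It does not decide the order of players whose scores are closer than the stated accuracy, and it does not cover models with a fitted tie parameter. Whether a simple iteration can achieve a comparable guarantee remains open.

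## Appendix A: Keeping the oracle current

**Storing the flows.** We use $J+1$ copies of the oracle, one for each stage and one for centering. Pushed flows are stored in dynamic trees (Sleator and Tarjan, 1983) on their forests, as in Chen et al. (2022).

Within a stage we write $h-h^0=\mu r$, where $\mu$ is a scalar. A shrinking step changes only $\mu$, and a cycle step $\Delta$ adds $\Delta/\mu$ to $r$. Each stored flow value has three parts, its contributions to $g$, $h^0$, and $r$, together with a time stamp. When accessed, it is brought up to date using the recorded final value of $\mu$ for the stamped stage. Thus $g_e$, $h^0_e$, and $r_e$ can be read in time $m^{o(1)}$, and ending a stage or round requires no pass over the graph.

The trees also total the absolute flow pushed over each copy of an arc since the arc was last *refreshed*, meaning that its slopes and lengths were recomputed. The arc is reported when this total on some copy, times the stored length, reaches $\xi$ divided by the bound on the number of copies. There are $m^{o(1)}$ reports per cycle step, amortized.

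**Active arcs.** An arc is *active* in a prediction if its flow at its last refresh was at least $\xi$, or if it has been reported during that prediction. An inactive arc has $g_e<2\xi$ and $|h_e|=O(\xi g_e)$. Slope 0 and length $1/g_e$ are then accurate enough for (10) at every $\omega$. The stage oracles store these default values between predictions.

**Refreshing.** We refresh an arc in the following cases, using its stored values to decide.

1. It is reported.
2. It is active, and a stage begins or the prediction ends.
3. It is active, and $\mu$ has fallen by $4\xi/(\ell_e|r_e|)$ since its last refresh.
4. The value of $\lambda$ has risen by $\xi\ell(g_e)$ since its last refresh.
5. It is reinserted because of a contraction.

Between refreshes the flow on an arc moves by $O(\xi/\ell_e)$ and its slope by $O(\xi\ell_e)$, as Section 3.1 requires. Priority queues detect cases 3 and 4 and supply the maximum used to choose $s$. The static solver needs only case 1, with a full refresh at each doubling.

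We count the refreshes as follows. Case 2 contributes $J+1$ for each reported arc and for each of the at most $CK/\xi$ arcs that are active initially. In case 3, shrinking has moved the arc through a length of at least $c\xi$, and the total shrinking length was bounded in Section 5.2. In case 4, an arc's deadline advances in each round by a fraction at most $C\min(g_e,1)/\xi$ of the whole, so (6) and (20) give $m^{1+o(1)}$ refreshes in all. For case 5, we always reinsert the arcs at the merged node that contains fewer original nodes, so each arc is moved $O(\log n)$ times.

**Idle rounds.** If some arc is active at the start of a round, then $K\ge c\xi$, which pays for the round's fixed overhead. If none is, we take $h=0$. This meets the conclusion of Lemma 3, because convexity at $\omega=1$ gives

$$E(0)\le E(q)+(\log2)\sum_eq_e\le(1+2\xi)K .$$

The set $H$ is then empty. If a refresh falls due in such a round, it pays for the overhead. If none does, the oracle's data are unchanged and its last certificate shows that $g$ is still centered. A run of these idle rounds is skipped by advancing $\lambda$ directly to the next round in which a refresh is due.

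## Appendix B: Bounds on the flows

The oracle requires polynomially bounded lengths, but the logarithm in (5) does not by itself prevent very small flows during centering. While centering we therefore add the term

$$\sum_e\max(g_0/g_e-1,\,0)^2$$

to $\Phi_\lambda$, and use the lengths $\max(g_e^{-1/2},g_e^{-1},g_0g_e^{-2})$. Here $g_0$ is a sufficiently small inverse polynomial. The conditions of Section 3.1 still hold. Descent never increases the modified function, so all flows stay above $g_0/\mathrm{poly}$ and below a polynomial that does not depend on $g_0$.

We show that centering ends with all $g_e\ge2g_0$. A prediction at most halves a flow, so the added term then vanishes at the start and end of every centering, and the statements in the main text are unaffected.

Let $P_e\ge1/g_e$ be minus the derivative of the logarithmic and added terms together. Then $\ell_e\le P_e$ when $g_e\le1$, and $\ell_e\le1$ otherwise.

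In the main loop, apply (4) to a unit flow on a simple directed cycle through any given arc. Summing over the cycle,

$$(1-\kappa)\sum P_e\le\sum(c_e-\lambda+\log g_e+\kappa)\le\mathrm{poly}.$$

In the static solver, apply (4) to $\Delta=e^\lambda f^0-g$. By convexity, the $D$ terms contribute at most $\sum_eD(e^\lambda f_e^0,q_e)\le$ poly to the derivative. Consider the arcs with $g_e<\min(1,\frac12e^\lambda f^0_e)$. After allowing for their lengths, each contributes at most $-\frac12(1-\kappa)P_ee^\lambda f_e^0$. The contributions of all other arcs are polynomially bounded, so again $P_e\le$ poly.

In both cases $g_e\ge1/\mathrm{poly}$, with a polynomial that does not depend on $g_0$. Choosing $g_0$ below half of this bound, and below the entries of the starting flows, completes the proof.

## References

Z. Allen-Zhu, Y. Li, R. Oliveira, and A. Wigderson. Much faster algorithms for matrix scaling. *FOCS*, 2017.

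R. A. Bradley and M. E. Terry. Rank analysis of incomplete block designs: I. *Biometrika*, 39:324–345, 1952.

J. van den Brand, Y. P. Liu, and A. Sidford. Dynamic maxflow via dynamic interior point methods. *STOC*, 2023a.

J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. *FOCS*, 2023b.

L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022. arXiv:2203.00671.

L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, and M. Probst Gutenberg. Almost-linear time algorithms for incremental graphs: cycle detection, SCCs, s-t shortest path, and minimum-cost flow. *STOC*, 2024.

M. B. Cohen, A. Mądry, D. Tsipras, and A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. *FOCS*, 2017.

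L. R. Ford, Jr. Solution of a ranking problem from binary comparisons. *American Mathematical Monthly*, 64:28–33, 1957.

M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3:95–110, 1956.

R. Han, D. Lu, and Y. Xu. Convergence analysis of a family of Zermelo-type iterations for the Bradley–Terry model. arXiv:2607.22221, 2026.

D. R. Hunter. MM algorithms for generalized Bradley-Terry models. *Annals of Statistics*, 32:384–406, 2004.

M. E. J. Newman. Efficient computation of rankings from pairwise comparisons. arXiv:2207.00076, 2022.

J. B. Orlin. A faster strongly polynomial minimum cost flow algorithm. *Operations Research*, 41:338–350, 1993.

Z. Qu, A. Galichon, W. Gao, and J. Ugander. On Sinkhorn's algorithm and choice modeling. arXiv:2310.00260, 2023.

H. Schneider and M. H. Schneider. Max-balancing weighted directed graphs and matrix scaling. *Mathematics of Operations Research*, 16:208–222, 1991.

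J. Sherman. Generalized preconditioning and undirected minimum-cost flow. *SODA*, 2017.

D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26:362–391, 1983.

M. Vojnovic, S. Yun, and K. Zhou. Accelerated MM algorithms for ranking scores inference from comparison data. arXiv:1901.00150, 2019.

N. E. Young, R. E. Tarjan, and J. B. Orlin. Faster parametric shortest path and minimum-balance algorithms. *Networks*, 21:205–221, 1991.

E. Zermelo. Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift*, 29:436–460, 1929.
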